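# SHORT PROOFS OF THE ASYMPTOTIC ORDERS OF THE EXPECTED DISCREPANCY PRINCIPLE AND GML ESTIMATES

Claude

*Autonomous unpublished manuscript*

A linear equation $Kf_0=g$ is to be solved by regularisation in a Hilbert space $W$, from $n$ values of $g$ carrying uncorrelated errors. Lukas (1995) determined the asymptotic behaviour of the "expected" parameters $\lambda_D$ and $\lambda_M$ chosen by the discrepancy principle and by generalised maximum likelihood (GML). We give short, self-contained proofs in the same setting: the eigenvalues of the penalty grow like $\nu^r$, the design satisfies a quadrature bound, the parameter stays above a suitable cut-off, and the penalty does not annihilate $f_0$. For sufficiently smooth $f_0$, $\lambda_D$ is weakly asymptotically optimal for the risk and the $L^2$ output error, but it oversmooths. For $f_0\in W$, $\lambda_M$ has order $n^{-r/(r+1)}$, and it is undersmoothing and sub-optimal when $f_0$ is smoother than $W$ requires. The bias, variance and trace estimates all come from one elementary inequality for the normal equation. Several of the original hypotheses are removed, and one borderline clause is corrected.

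## 1. INTRODUCTION

Suppose that the solution $f_0$ of a linear equation $Kf=g$ on $[0,1]$ must be recovered from observations
$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
whose errors are uncorrelated, with mean zero and variance $\sigma^2$. Write $K_nf=(Kf(x_i))_{i=1}^n$. The regularised solution $f_{n\lambda}$ minimises
$$n^{-1}\|K_nf-y\|^2+\lambda\|Pf\|_W^2 \tag{1.1}$$
over a Hilbert space $W$, where $P$ is an orthogonal projection whose kernel has finite dimension $m$. Norms and inner products without subscripts are Euclidean.

Two classical ways of choosing $\lambda$ are expressed through the influence matrix $A$, defined by $Ay=K_nf_{n\lambda}$. Put
$$D(\lambda)=n^{-1}\|(I-A)y\|^2,\qquad M(\lambda)=\frac{y^T(I-A)y}{[\det^+(I-A)]^{1/(n-m)}},$$
where $\det^+$ is the product of the non-zero eigenvalues. Morozov's discrepancy principle [10] solves $D(\lambda)=\sigma^2$, and Wahba's GML method [15] minimises $M(\lambda)$. This paper concerns their expected versions. Thus $\lambda_D$ solves $ED(\lambda)=\sigma^2$, and $\lambda_M$ minimises $EM(\lambda)$ over $\lambda\ge\lambda_n$, for a cut-off $\lambda_n\to0$.

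A choice of $\lambda$ is judged by a loss function $\mathcal L$, which is one of
$$ER(\lambda)=n^{-1}E\|K_n(f_{n\lambda}-f_0)\|^2,\qquad EL_\rho(\lambda)=E\|f_{n\lambda}-f_0\|_\rho^2 .$$
The first is the risk. The second refers to a scale of spaces $W_\rho$, defined in section 2, for which $W_1=W$ and $EL_0$ is the $L^2$ output error. We write $\lambda_{\mathcal L}$ for any minimiser of $\mathcal L$ over $\lambda\ge\lambda_n$, and
$$I_{\mathcal L}(\lambda)=\mathcal L(\lambda)\Big/\inf_{\lambda'\ge\lambda_n}\mathcal L(\lambda')$$
for the inefficiency. A choice with bounded inefficiency is called weakly asymptotically optimal.

For periodic problems with smooth solutions, Wahba [14] and Davies and Anderssen [4] showed that $\lambda_D$ is weakly optimal for the risk and oversmooths. The sub-optimality of $\lambda_M$ was derived heuristically in [15], and proved for periodic differentiation in [3]. Lukas [7] established these results for general operators and designs, and we know of no other proof in that generality. His proofs draw on a series of bias, variance and trace theorems from Cox [2] and Lukas [6]. They also use a convergence theorem for moment collocation, and three further lemmas to control the derivatives of $ER$ and $EM$.

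We replace all of these by Lemma 2.1, which compares $f_{n\lambda}-f_0$ with an explicit diagonal expression, and by its two special cases of no signal and no noise. The idea of comparing the discrete problem with a continuous one in the spaces $W_\rho$ is due to Cox [2]. First-order expansions in a $\lambda$-dependent norm are also used by Shang and Cheng [12]. No estimate from these papers is assumed here.

Under Assumptions 1–5 below, and provided $\lambda_D\ge\lambda_n$, Theorems 3.1 and 3.2 give the order and inefficiency of $\lambda_D$. They contain Theorems 3.1–3.3 of [7], apart from one borderline clause of the last, which we show to be false. Theorem 3.3 gives the oversmoothing results [7, Theorems 3.4 and 3.5] by comparing the risk at $\lambda$ and at $\lambda/2$. For large $n$ it needs $f_0\in W_2$ rather than $f_0\in W_3$, and it needs no kernel smoothness, mesh condition or uniqueness of the minimiser. Related results on the expected residual rule, under conditions on the discrete spectral data, appear in [8] and [1].

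In Theorem 4.1 we show that, for $f_0\in W$ and a suitable cut-off, the normalised logarithm of $EM(\lambda)$ is comparable to $n\lambda+\lambda^{-1/r}$ on $[\lambda_n,1]$ and to $n$ beyond. This locates every minimiser at once. Theorem 4.2 deduces sub-optimality when $f_0\in W_\beta$ with $\beta>1$. Together they contain Theorems 4.1–4.3 of [7].

The closest precedent for this argument is due to Sniekers and van der Vaart [13], who split the likelihood criterion for Gaussian regression with known variance into a signal term and a term free of the signal. For smoothing splines, where the discrete eigenvalues are known asymptotically, finer results are given by Kou [5] and by Serra and Krivobokova [11]. We do not treat sharp constants or the random estimates themselves.

## 2. PRELIMINARY RESULTS

We write $a\lesssim b$ if $a\le Cb$ for all large $n$, with $C$ independent of $n$ and $\lambda$, and $a\approx b$ if also $b\lesssim a$. Terms $o(\cdot)$ are uniform in $\lambda$ over the range concerned.

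Fix a distribution function $F$ on $[0,1]$ whose density is bounded away from $0$ and $\infty$. For compact, injective $K:W\to L^2(F)$, the standard simultaneous diagonalisation (see [2]) provides a basis $\{\phi_\nu\}$ of $W$ and numbers $0=\gamma_1=\dots=\gamma_m<\gamma_{m+1}\le\cdots$ such that, for $u=\sum u_\nu\phi_\nu$ and $v=\sum v_\nu\phi_\nu$ in $W$,
$$(Ku,Kv)_{L^2(F)}=\sum u_\nu v_\nu,\qquad (Pu,Pv)_W=\sum\gamma_\nu u_\nu v_\nu .$$
The space $W_\rho$ consists of the expansions for which $\|u\|_\rho^2=\sum(1+\gamma_\nu)^\rho u_\nu^2$ is finite. Thus $W_1=W$, with equivalent norms. The coefficients of $f_0$ are denoted by $c_\nu$, and the quadrature error by
$$\Delta(u,v)=(Ku,Kv)_{L^2(F)}-n^{-1}(K_nu,K_nv).$$

**ASSUMPTION 1.** $E\varepsilon=0$ and $E\varepsilon\varepsilon^T=\sigma^2I$, with $\sigma>0$.

**ASSUMPTION 2.** $K:W\to L^2$ is compact and injective with dense range, and $\gamma_\nu\approx\nu^r$ for $\nu>m$, where $r>1$.

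**ASSUMPTION 3.** $K_n$ is bounded on $W$, and is injective on $\ker P$ for large $n$.

**ASSUMPTION 4.** For some $s\in(0,1-1/r)$, some $\rho_1,\dots,\rho_J\in[0,s]$ and some $d_n\to0$,
$$|\Delta(u,v)|\le d_n\sum_{j=1}^J\|u\|_{\rho_j}\|v\|_{s-\rho_j},\qquad u,v\in W.$$

**ASSUMPTION 5.**

(a) $f_0\notin\ker P$. Either $f_0\in W_\beta$ with $\beta\ge s$, or $s<\beta<2$ and $\sum_{\gamma_\nu>x}c_\nu^2=O(x^{-\beta})$ as $x\to\infty$.

(b) $\lambda_n\to0$ and $d_n^2\lambda_n^{-s-(\beta-2)_+}\to0$.

Assumptions 1–4 are Assumptions 1, 2, 3 and 5 of [7]. The remaining assumption there, that a certain kernel is bounded, is not needed. Assumption 5(b) is weaker than the cut-off conditions in [7, Theorems 3.1 and 4.1]. The condition $f_0\notin\ker P$ is assumed in [7] for GML, and without it $\lambda_D$ does not exist. The reason for allowing the second alternative in 5(a) is given after Lemma 2.3.

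Assumption 4 implies $n^{-1}\|K_nu\|^2\lesssim\|u\|_s^2$. Hence $K_n$ and $\Delta$ extend continuously to $W_s$. This defines $\mathbf g=K_nf_0$ when $f_0\notin W$, and $\mathbf g$ always lies in the finite-dimensional space $K_nW$.

We first record the usual spectral form of $A$. With $K_n^T:\mathbb R^n\to W$ the adjoint of $K_n$, the normal equation for (1.1) is
$$K_n^T(y-K_nf_{n\lambda})=n\lambda Pf_{n\lambda}. \tag{2.1}$$
Let $\Pi$ be the orthogonal projection onto $Z=(K_n\ker P)^\perp$, which has dimension $N=n-m$. By (2.1), the residual $e=(I-A)y$ lies in $Z$ and satisfies $\Pi y=e+(n\lambda)^{-1}\Pi K_nK_n^Te$. Take an orthonormal eigenbasis $\psi_1,\dots,\psi_N$ of $n^{-1}\Pi K_nK_n^T$ on $Z$. Its eigenvalues satisfy $\kappa_i=n^{-1}\|K_n^T\psi_i\|_W^2\lesssim1$. Then $I-A$ vanishes on $Z^\perp$, and
$$(I-A)\psi_i=t_i\psi_i,\qquad t_i=t_i(\lambda)=\frac{\lambda}{\lambda+\kappa_i}.$$

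Put $a_i=1-t_i$ and $g_i=(\mathbf g,\psi_i)$. Since $\mathbf g\in K_nW$, we have $g_i=0$ whenever $\kappa_i=0$. With
$$b^2(\lambda)=n^{-1}\sum t_i^2g_i^2,\qquad \mu_k(\lambda)=n^{-1}\operatorname{tr}A^k=n^{-1}\Big(m+\sum a_i^k\Big),$$
Assumption 1 gives
$$ER=b^2+\sigma^2\mu_2,\qquad ED=n^{-1}\sum t_i^2(g_i^2+\sigma^2)=\sigma^2+ER-2\sigma^2\mu_1. \tag{2.2}$$
The last equality is the identity behind Mallows' $C_p$ [9].

For a given $\lambda>0$, define
$$\tau=\min\{\lambda,1\},\qquad |u|_\rho^2=\sum(1+\tau\gamma_\nu)^\rho u_\nu^2,\qquad \delta=Jd_n\tau^{-s/2}.$$
These norms increase with $\rho$. Since $\tau(1+\gamma_\nu)\le1+\tau\gamma_\nu$, we obtain, using Assumption 4,
$$\tau^{\rho/2}\|u\|_\rho\le|u|_\rho\quad(\rho\ge0),\qquad |\Delta(u,v)|\le\delta|u|_s|v|_s. \tag{2.3}$$
Under Assumption 5(b), $\delta=o(\tau^{(\beta-2)_+/2})$ for $\lambda\ge\lambda_n$. In particular, $\delta\to0$ uniformly.

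**LEMMA 2.1.** *Suppose that Assumptions 2–4 hold and $\delta\le1/2$. For any $f_0\in W_s$ and $\varepsilon\in\mathbb R^n$, let $h=f_{n\lambda}-f_0$, and define $z$ by*
$$z_\nu=\frac{n^{-1}(\varepsilon,K_n\phi_\nu)-\lambda\gamma_\nu c_\nu}{1+\lambda\gamma_\nu}.$$
*Then $|h|_s\le2|z|_s$ and $|h-z|_{2-s}\le2\delta|z|_s$.*

PROOF: Pairing (2.1) with $\phi_\nu$ gives $(1+\lambda\gamma_\nu)(h_\nu-z_\nu)=\Delta(h,\phi_\nu)$. Hence, for every finite combination $v$ of the $\phi_\nu$,
$$\sum(1+\lambda\gamma_\nu)(h_\nu-z_\nu)v_\nu=\Delta(h,v)\le\delta|h|_s|v|_s .$$
Taking the supremum over $|v|_s=1$ and using $\lambda\ge\tau$, we get $|h-z|_{2-s}\le\delta|h|_s$. As $s<2-s$, this implies $|h|_s\le|z|_s+\frac12|h|_s$. Both claims follow, because $|h|_s$ is finite. □

Write $EL_\rho=b_\rho^2+V_\rho$, where $b_\rho=\|Ef_{n\lambda}-f_0\|_\rho$ and $V_\rho=E\|f_{n\lambda}-Ef_{n\lambda}\|_\rho^2$. The next two lemmas are the cases $f_0=0$ and $\varepsilon=0$ of Lemma 2.1. Estimates of this kind were obtained in [2] and [6].

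**LEMMA 2.2.** *Under Assumptions 1–5, if $0\le\rho<2-s-1/r$ and $\lambda_n\le\lambda\le1$, then*
$$V_\rho\approx n^{-1}\lambda^{-\rho-1/r},\qquad \mu_1\approx\mu_2\approx n^{-1}\lambda^{-1/r}.$$

PROOF: These quantities do not depend on $f_0$, so apply Lemma 2.1 with $f_0=0$. Put $w_\nu=1+\lambda\gamma_\nu$ and $\eta=n^{-1}\lambda^{-1/r}$. By (2.3),
$$Ez_\nu^2=\sigma^2n^{-1}w_\nu^{-2}\big(1-\Delta(\phi_\nu,\phi_\nu)\big),\qquad|\Delta(\phi_\nu,\phi_\nu)|\le\delta w_\nu^s .$$
Comparison with an integral gives $\sum w_\nu^{-p}\lesssim\lambda^{-1/r}$ for $p>1/r$. Therefore $E|z|_\rho^2\lesssim\eta$ throughout the stated range of $\rho$, which includes $s$ and $1$. By Lemma 2.1,
$$E|h-z|_\rho^2=o(\eta),\qquad E|h|_\rho^2\lesssim\eta.$$
There are $\approx\lambda^{-1/r}$ indices with $\lambda^{-1/r}<\nu-m\le2\lambda^{-1/r}$, and each has $\lambda\gamma_\nu\approx1$. These alone give $\lambda^\rho E\|z\|_\rho^2\gtrsim\eta$. By (2.3), it follows that $\lambda^\rho V_\rho=\lambda^\rho E\|h\|_\rho^2\approx\eta$.

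Finally $\mu_2\le\mu_1$, and
$$\sigma^2\mu_2=n^{-1}E\|K_nh\|^2=V_0-E\Delta(h,h)\gtrsim\eta,$$
$$\sigma^2\mu_1=n^{-1}E(\varepsilon,K_nh)=E|h|_1^2-E\Delta(h,h)\lesssim\eta,$$
where the last equality comes from pairing (2.1) with $h=f_{n\lambda}$. □

Call $\rho$ *admissible* if $0\le\rho<\min\{\beta,2-s-1/r\}$, which is the range treated in [7]. Put
$$\theta_\rho=\min\{\beta,\rho+2\},\qquad\lambda_\rho^*=(\sigma^2/n)^{r/(\theta_\rho r+1)}.$$

**LEMMA 2.3.** *Under Assumptions 1–5, the following hold for admissible $\rho$ and $\lambda\ge\lambda_n$.*

(a) *$b_\rho^2\lesssim\tau^{\theta_\rho-\rho}$, and $b_\rho^2\approx\tau^2$ if $\beta\ge\rho+2$.*

(b) *$b^2=b_0^2+o(\tau^{\theta_0})$ and $b^2\gtrsim\tau^2$.*

(c) *Let $f_0\in W_\beta$, and let $\lambda\to0$ as $n\to\infty$. If $\beta<\rho+2$, then $b_\rho^2=o(\lambda^{\beta-\rho})$. If $\beta\ge2$, then $b^2/\lambda^2\to\sum\gamma_\nu^2c_\nu^2\in(0,\infty)$.*

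PROOF: Apply Lemma 2.1 with $\varepsilon=0$, so that $b_\rho=\|h\|_\rho$ and $|z_\nu|\le\min\{1,\lambda\gamma_\nu\}|c_\nu|$. For admissible $\rho$, and for $\rho=s$,
$$\tau^2\lesssim\|z\|_\rho^2\lesssim\tau^{\theta_\rho-\rho}. \tag{2.4}$$
The lower bound comes from any one term with $\gamma_\nu c_\nu\ne0$. If $f_0\in W_\beta$, the upper bound follows from $\min\{1,x\}^2\le x^a$ for $0\le a\le2$. In the other case of Assumption 5(a), grouping the terms with $2^k\le1+\gamma_\nu<2^{k+1}$ gives $\|z\|_\rho^2\lesssim\sum_{k\ge0}2^{k(\rho-\beta)}\min\{1,\lambda2^k\}^2\lesssim\tau^{\beta-\rho}$.

By (2.4), $|z|_s^2\le\|z\|_0^2+\tau^s\|z\|_s^2\lesssim\tau^{\theta_0}$. Since $\theta_0+(\beta-2)_+=\beta$, Lemma 2.1 and (2.3) give
$$\big|b_\rho-\|z\|_\rho\big|\le2\delta\tau^{-\rho/2}|z|_s=o(\tau^{(\beta-\rho)/2}),\qquad b_0^2-b^2=\Delta(h,h)=o(\tau^{\theta_0}). \tag{2.5}$$
This proves (a) and the first part of (b), and it shows that $b(1)\gtrsim1$. The rest of (b) follows from $t_i(\lambda)\ge\tau t_i(1)$. For (c), apply dominated convergence to the series $\lambda^{\rho-\beta}\|z\|_\rho^2$ and $\lambda^{-2}\|z\|_0^2$, and use (2.5). □

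For $\beta<2$ we write $f_0\in S$, following [7], if the bound in (a) is attained, that is, $b_\rho^2\approx\tau^{\beta-\rho}$ for $\lambda\ge\lambda_n$. We use this only for $\rho=0$ and for the index of the loss under discussion. By (c), the condition cannot literally hold for a fixed $f_0\in W_\beta$, which is why Assumption 5(a) admits a slightly larger class. In that class it holds, for example, when $c_\nu^2=\nu^{-\beta r-1}$: keep the terms of $\|z\|_\rho^2$ with $\tau\gamma_\nu\approx1$ and use (2.5).

**COROLLARY 2.1.** *Suppose that Assumptions 1–5 hold. Let $\mathcal L=EL_\rho$ with $\rho$ admissible, or let $\mathcal L=ER$ and $\rho=0$. Assume that $\lambda_n\lesssim\lambda_\rho^*$.*

(a) *$\lambda_{\mathcal L}\gtrsim\lambda_\rho^*$, and $I_{\mathcal L}(\lambda)\gtrsim(\lambda_\rho^*/\lambda)^{\rho+1/r}$ for $\lambda_n\le\lambda\le1$.*

(b) *If $\beta\ge\rho+2$, or if $\beta<2$ and $f_0\in S$, then $\lambda_{\mathcal L}\approx\lambda_\rho^*$, and $I_{\mathcal L}(\lambda)=O(1)$ whenever $\lambda_n\le\lambda\approx\lambda_\rho^*$.*

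PROOF: Let $\omega=(\lambda_\rho^*)^{\theta_\rho-\rho}=\sigma^2n^{-1}(\lambda_\rho^*)^{-\rho-1/r}$. Lemmas 2.2 and 2.3 give $\mathcal L(\lambda)\lesssim\omega$ whenever $\lambda_n\le\lambda\approx\lambda_\rho^*$, and so $\inf\mathcal L\lesssim\omega$. The variance alone gives
$$\mathcal L(\lambda)\gtrsim\omega\,(\lambda_\rho^*/\lambda)^{\rho+1/r},\qquad\lambda_n\le\lambda\le1, \tag{2.6}$$
which proves (a). In case (b), the bias also gives $\mathcal L(\lambda)\gtrsim\omega\,(\tau/\lambda_\rho^*)^{\theta_\rho-\rho}$ for all $\lambda\ge\lambda_n$. Hence $\lambda_{\mathcal L}\lesssim\lambda_\rho^*$ and, together with (2.6), $\inf\mathcal L\gtrsim\omega$. □

## 3. ASYMPTOTIC BEHAVIOUR OF $\lambda_D$

Suppose that $b$ is not identically zero. Then some $\kappa_i$ is positive, so by (2.2) the continuous function $ED$ is strictly increasing, with $ED(0+)<\sigma^2$. Under Assumptions 1–5 we have $b(1)\gtrsim1$ and $\mu_1(1)\to0$, so $ED(1)>\sigma^2$ for large $n$. Thus $\lambda_D$ exists, is unique and is less than $1$.

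**THEOREM 3.1.** *Suppose that Assumptions 1–5 hold and $\lambda_D\ge\lambda_n$. Then*
$$\lambda_0^*\lesssim\lambda_D\lesssim(\sigma^2/n)^{r/(2r+1)}.$$
*If $\beta\ge2$, or if $\beta<2$ and $f_0\in S$, then $\lambda_D\approx\lambda_0^*$.*

PROOF: By (2.2), Lemma 2.2 and $0\le\mu_2\le\mu_1$,
$$b^2(\lambda_D)=\sigma^2\big(2\mu_1(\lambda_D)-\mu_2(\lambda_D)\big)\approx n^{-1}\lambda_D^{-1/r}.$$
By Lemma 2.3, $\lambda_D^2\lesssim b^2(\lambda_D)\lesssim\lambda_D^{\theta_0}$, and the upper bound is attained in the two cases named. Solving for $\lambda_D$ gives the result. □

**THEOREM 3.2.** *Suppose that Assumptions 1–5 hold and $\lambda_D\ge\lambda_n$.*

(a) *If $\beta\ge2$, then $\lambda_D\approx\lambda_{\mathcal L}$ and $I_{\mathcal L}(\lambda_D)=O(1)$ for $\mathcal L=ER$ and $\mathcal L=EL_0$.*

(b) *If $\beta<2$ and $f_0\in S$, the same holds for $ER$ and for every $EL_\rho$ with $\rho$ admissible.*

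(c) *If $\beta\ge2$ and $\mathcal L=EL_\rho$ with $0<\rho<2-s-1/r$, then $\lambda_D/\lambda_{\mathcal L}\to0$ and $I_{\mathcal L}(\lambda_D)\to\infty$.*

PROOF: In (a) and (b), Theorem 3.1 gives $\lambda_n\le\lambda_D\approx\lambda_0^*=\lambda_\rho^*$, so Corollary 2.1(b) applies.

In (c), Assumption 5 remains true when $\beta$ is lowered to $2$, so take $\beta=2$. Again $\lambda_D\approx\lambda_\rho^*$. For each fixed $C\ge1$, Lemmas 2.2 and 2.3(c) give
$$\mathcal L(C\lambda_D)\lesssim\big(C^{-\rho-1/r}+o(1)\big)\,\omega,$$
with $\omega$ as in (2.6) and an implied constant independent of $C$. Hence $\inf\mathcal L=o(\omega)$, and both claims follow from (2.6). □

Theorem 3.3 of [7] states (c) for $\beta>2$. It also asserts bounded inefficiency when $f_0$ belongs to $W_2$ but to no smoother space of the scale. By (a) and (c), that clause is true for $\rho=0$ and false for $\rho>0$.

We now turn to oversmoothing, for which no cut-off is imposed.

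**THEOREM 3.3.** *Let $\lambda_R$ be any minimiser of $ER$ over $\lambda>0$.*

(a) *If Assumptions 1–4 hold, $f_0\in W_2\setminus\ker P$ and $d_n^2n^{rs/(2r+1)}\to0$, then $\lambda_D>\lambda_R$ for all large $n$.*

(b) *Fix $n$, and let $K_n$ be bounded and injective on $\ker P$. If Assumption 1 holds and $\mathbf g\in K_nW\setminus K_n\ker P$, then $\lambda_D>\lambda_R$ for all small $\sigma$.*

PROOF: Writing $a_i=a_i(\lambda)$, we have $a_i(\lambda/2)^2=4a_i^2/(1+a_i)^2\le a_i$. Hence $\mu_2(\lambda/2)\le\mu_1(\lambda)$. If $\lambda\ge\lambda_D$, then (2.2) gives $\sigma^2\mu_1(\lambda)\le\frac12ER(\lambda)$, and so
$$ER(\lambda/2)\le b^2(\lambda/2)+\tfrac12ER(\lambda).$$
Since $ER(\lambda_R/2)\ge ER(\lambda_R)\ge b^2(\lambda_R)$, it follows that
$$\lambda_R\ge\lambda_D\quad\text{implies}\quad b^2(\lambda_R/2)/b^2(\lambda_R)\ge1/2. \tag{3.1}$$

(a) Choose $\lambda_n=o(n^{-r/(2r+1)})$ with $d_n^2\lambda_n^{-s}\to0$, so that Assumption 5 holds with $\beta=2$. At $\lambda=2\lambda_n$ we have $b^2\lesssim\lambda_n^2=o(\mu_1)$, and hence $ED<\sigma^2$. Thus $\lambda_D>2\lambda_n$. Suppose that $\lambda_R\ge\lambda_D$ along a subsequence. Then $\lambda_R\to0$ by Corollary 2.1(b), and the ratio in (3.1) tends to $1/4$ by Lemma 2.3(c). This is a contradiction.

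(b) Here $b$ is increasing, and $b^2(\lambda)/\lambda^2\to n^{-1}\sum_{\kappa_i>0}g_i^2/\kappa_i^2\in(0,\infty)$ as $\lambda\to0$. The parameter $\lambda_D$ exists once $\sigma<b(1)$. Since $b^2(\lambda_R)\le ER(0+)\le\sigma^2$, we have $\lambda_R\to0$ as $\sigma\to0$. The ratio in (3.1) again tends to $1/4$, so $\lambda_R<\lambda_D$ for small $\sigma$. □

## 4. ASYMPTOTIC BEHAVIOUR OF THE GML ESTIMATE

Minimising $EM$ is the same as minimising
$$\Phi(\lambda)=N\log\frac{EM(\lambda)}{N\sigma^2},\qquad N=n-m.$$
We determine the order of $\Phi$ on the whole of $[\lambda_n,\infty)$. No study of its critical points is then required, and the endpoint $\lambda_n$ needs no separate treatment.

**THEOREM 4.1.** *Suppose that Assumptions 1–5 hold, $f_0\in W$ and $n^{-1}\lambda_n^{-1/r}\to0$. Then, for $\lambda\ge\lambda_n$ and $\tau=\min\{\lambda,1\}$,*
$$\Phi(\lambda)\approx n\tau+\tau^{-1/r}. \tag{4.1}$$
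*If also $\lambda_n\lesssim\bar\lambda=(\sigma^2/n)^{r/(r+1)}$, then for large $n$ the function $EM$ attains its minimum over $\lambda\ge\lambda_n$, and every minimiser satisfies $\lambda_M\approx\bar\lambda$.*

PROOF: Put
$$q=\sigma^{-2}\sum t_ig_i^2,\qquad T=\sum a_i,\qquad\Lambda=-\sum\log t_i=\sum\log(1+\kappa_i/\lambda).$$
Then $EM=\sigma^2(q+N-T)e^{\Lambda/N}$, and therefore
$$\Phi=N\log\Big(1+\frac q{N-T}\Big)+\Psi,\qquad\Psi=\Lambda+N\log\Big(1-\frac TN\Big). \tag{4.2}$$
By Lemma 2.2, $T(\lambda)\le T(\tau)\lesssim\tau^{-1/r}=o(n)$.

Consider the first term of (4.2). Pairing (2.1) with $f_{n\lambda}$ shows that $\sigma^2q/n$ is the minimum of (1.1) for the data $y=\mathbf g$. Trying $f=f_0$ and $f=0$ gives $q\lesssim n\tau$. Conversely, $t_i(\lambda)\ge\tau t_i(1)^2$ gives $\sigma^2q\ge n\tau b^2(1)\gtrsim n\tau$. Thus $q/(N-T)$ is bounded, and the first term is $\approx q\approx n\tau$.

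To bound $\Psi$ above, note that $\Lambda'(\lambda)=-T(\lambda)/\lambda$ and $\Lambda(1)\le\sum\kappa_i\le(1+\max_i\kappa_i)\,T(1)\lesssim1$. Hence
$$\Psi\le\Lambda(\tau)=\Lambda(1)+\int_\tau^1T(x)\,\frac{dx}x\lesssim\tau^{-1/r}.$$
To bound it below, use $-\log(1-a)\ge a+a^2/2$ on $[0,1)$ and $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. The linear terms cancel, leaving
$$\Psi\ge\tfrac12\sum a_i^2-T^2/N=\tfrac12(n\mu_2-m)-o(\tau^{-1/r}).$$
Therefore $\Psi+m+1\gtrsim\tau^{-1/r}$, by Lemma 2.2 if $\lambda\le1$ and trivially if $\lambda>1$. The constant $m+1$ is negligible, because $n\tau+\tau^{-1/r}\ge n^{1/(r+1)}$. This proves (4.1).

At $\lambda=\max\{\bar\lambda,\lambda_n\}$ we now have $\Phi\lesssim n^{1/(r+1)}$, while $\Phi\gtrsim n$ on $[1,\infty)$. By continuity the minimum is attained, and every minimiser lies in $[\lambda_n,1]$. By (4.1), both $n\lambda_M$ and $\lambda_M^{-1/r}$ are $\lesssim n^{1/(r+1)}$, which says that $\lambda_M\approx\bar\lambda$. □

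This theorem allows $\beta=1$, whereas [7, Theorem 4.1] requires $\beta>1$. It shows that the order of $\lambda_M$ does not respond to any smoothness of $f_0$ beyond membership of $W$. The optimal parameters do respond to it, which gives the last result.

**THEOREM 4.2.** *Suppose that Assumptions 1–5 hold with $\beta>1$, that $n^{-1}\lambda_n^{-1/r}\to0$ and that $\lambda_n\lesssim\bar\lambda$. Let $\mathcal L=EL_\rho$ with $\rho$ admissible, or let $\mathcal L=ER$ and $\rho=0$. Then $\lambda_M/\lambda_{\mathcal L}\to0$ and*
$$I_{\mathcal L}(\lambda_M)\gtrsim(\sigma^2/n)^{\frac{r(1-\rho)}{r+1}-\frac{r(\theta_\rho-\rho)}{\theta_\rho r+1}}\to\infty,\qquad\theta_\rho=\min\{\beta,\rho+2\}.$$

PROOF: Since $\beta>1$, we have $f_0\in W$ and $\theta_\rho>1$. Theorem 4.1 gives $\lambda_n\le\lambda_M\approx\bar\lambda=o(\lambda_\rho^*)$. By Corollary 2.1(a), $\lambda_M/\lambda_{\mathcal L}\to0$ and $I_{\mathcal L}(\lambda_M)\gtrsim(\lambda_\rho^*/\bar\lambda)^{\rho+1/r}$, which is the displayed power of $\sigma^2/n$. □

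## REFERENCES

[1] G. Blanchard, M. Hoffmann and M. Reiß, 'Optimal adaptation for early stopping in statistical inverse problems', *SIAM/ASA J. Uncertain. Quantif.* **6** (2018), 1043–1075.

[2] D.D. Cox, 'Approximation of method of regularization estimators', *Ann. Statist.* **16** (1988), 694–712.

[3] A.R. Davies and R.S. Anderssen, 'Improved estimates of statistical regularization parameters in Fourier differentiation and smoothing', *Numer. Math.* **48** (1986), 671–697.

[4] A.R. Davies and R.S. Anderssen, 'Optimization in the regularization of ill-posed problems', *J. Austral. Math. Soc. Ser. B* **28** (1986), 114–133.

[5] S.C. Kou, 'On the efficiency of selection criteria in spline regression', *Probab. Theory Related Fields* **127** (2003), 153–176.

[6] M.A. Lukas, 'Asymptotic optimality of generalized cross-validation for choosing the regularization parameter', *Numer. Math.* **66** (1993), 41–66.

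[7] M.A. Lukas, 'On the discrepancy principle and generalised maximum likelihood for regularisation', *Bull. Austral. Math. Soc.* **52** (1995), 399–424.

[8] M.A. Lukas, 'Comparisons of parameter choice methods for regularization with discrete noisy data', *Inverse Problems* **14** (1998), 161–184.

[9] C.L. Mallows, 'Some comments on $C_p$', *Technometrics* **15** (1973), 661–675.

[10] V.A. Morozov, 'On the solution of functional equations by the method of regularization', *Soviet Math. Dokl.* **7** (1966), 414–417.

[11] P. Serra and T. Krivobokova, 'Adaptive empirical Bayesian smoothing splines', *Bayesian Anal.* **12** (2017), 219–238.

[12] Z. Shang and G. Cheng, 'Local and global asymptotic inference in smoothing spline models', *Ann. Statist.* **41** (2013), 2608–2638.

[13] S. Sniekers and A. van der Vaart, 'Adaptive Bayesian credible sets in regression with a Gaussian process prior', *Electron. J. Stat.* **9** (2015), 2475–2527.

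[14] G. Wahba, 'Smoothing noisy data with spline functions', *Numer. Math.* **24** (1975), 383–393.

[15] G. Wahba, 'A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem', *Ann. Statist.* **13** (1985), 1378–1402.
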